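# Optimal Complexity of Coupled Distributed Learning and Optimization under Small-Gain Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ networked agents that minimize the average of their costs while learning a parameter of those costs, and we let the learning problem depend on the decision. Each local function is smooth and strongly convex in its own variable, with condition number at most $\kappa$. The loop gain, which is the product of the two cross-sensitivities, equals $1-\eta<1$. The sensitivities of a single agent may exceed those of the averages by a factor $1+\delta$.

We give an accelerated algorithm that averages over a spanning tree. With exact gradients on a graph of diameter $D$, it halves the error bound in $O(\sqrt{\kappa/\eta}+1/\eta)$ gradient steps and $O\big(D(\sqrt{\kappa/\eta}+\sqrt{\min\{\delta,1\}}/\eta)\big)$ communication rounds. With unbiased gradients of bounded variance, it reaches the centralized mean-squared error $O(\sigma^2/(n\eta^2k))$ after $D(\sqrt{\kappa/\eta}+1/\eta)$ iterations, up to a logarithm.

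We also prove lower bounds for all randomized algorithms in high dimension. They are tight for $\kappa\ge3$ on a class of graphs that contains paths, cycles, square meshes and complete graphs. There the first two counts are optimal up to absolute constants, and the transient time is optimal up to the logarithm when the initial error is well above the noise level.

## 1. Introduction

Agents in a network often have to optimize a model that they are still estimating. Yang and Lei [1] analysed a coupled distributed stochastic approximation scheme (CDSA) for this task. They asked whether it can match a centralized method, how the network and the heterogeneity of the agents affect it, and how long its transient phase lasts.

They name intertwined learning and optimization as a motivation, and acceleration as future work. In their model, however, the learning problem is unaffected by the decision. This fails when a price changes the demand data, or when a control input changes the identification data. We answer their three questions in the presence of such feedback.

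### 1.1. Problem Formulation

Agent $i$ holds a cost $f_i(x,\theta)$ and a learning objective $h_i(\theta,x)$, with $x\in\mathbb R^p$ and $\theta\in\mathbb R^q$. Let $f$ and $h$ be their averages over the agents. The goal is to find the pair satisfying
$$x_*=\arg\min_x f(x,\theta_*),\qquad \theta_*=\arg\min_\theta h(\theta,x_*).\tag{1}$$

Section 2.2 defines the constants precisely. The *sensitivity* $a$ bounds the response of the best decision to the parameter. The sensitivity $b$ bounds the response of the best parameter to the decision. We assume the small-gain condition
$$\eta:=1-ab>0,$$
without which (1) may have no solution. The case without feedback is $b=0$. Write
$$Q_g=\sqrt{\frac\kappa\eta}+\frac1\eta,\qquad Q_c=\sqrt{\frac\kappa\eta}+\frac{\sqrt{\min\{\delta,1\}}}{\eta}.$$

### 1.2. Prior Work

*Misspecified optimization.* Simultaneous learning and optimization is studied in [2], and for saddle problems in [3]. In these works and in [1], information flows only from learning to deciding.

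*Decision-dependent data and games.* Problem (1) contains the computation of performatively stable points [4], and it is a game with contractive best responses [7]. Repeated minimization with an accelerated inner solver, as in [5, 8], costs $\sqrt\kappa/\eta$ gradient steps up to logarithms. The single-loop accelerated method of [5] needs a gain that tends to zero as $\kappa$ grows. Li, Yau and Wai [6] analyse an unaccelerated distributed scheme under a condition on the average sensitivity.

*Accelerated splitting.* For a gradient plus a monotone operator, each with its own oracle, the two costs add [9, 10]. This gives $Q_g$ when the coupling is additive, which (1) need not be. For saddle problems with strong nonlinear coupling, a further mixed term is unavoidable [11]. The term $1/\eta$ is necessary already for contractions [12].

*Networks.* Optimal methods are known for strongly convex minimization [13] and for general strongly monotone operators [14]. Local steps reduce communication when every local operator is cocoercive and strongly monotone [15]. The transient time of distributed SGD is determined in [16], and near-optimal stochastic convex methods appear in [17].

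### 1.3. Gaps and Motivation

Without feedback, one can run an optimal method on the learning problem and then on the decision problem. With feedback this must be repeated about $1/\eta$ times, which multiplies the costs of conditioning and of the network. To our knowledge, three questions were open.

1. Must the costs of conditioning and of feedback multiply?
2. Must every pass around the loop cross the network?
3. When does the centralized stochastic rate set in?

### 1.4. Outline and Contributions

Table 1 gives the cost of halving the error. We have specialized the earlier bounds to our class and charged $O(D)$ rounds for one network average.

**Table 1.** Comparison with earlier methods.

| Method | Gradient steps | Rounds | Restriction |
|---|---|---|---|
| Monotone operator methods [14] | $\kappa/\eta$ | $D\kappa/\eta$ | |
| Accelerated best response [5, 8] | $\sqrt\kappa/\eta$ | $D\sqrt\kappa/\eta$ | up to logarithms |
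| Local steps [15] | $\kappa/\eta$ | $D\sqrt{\kappa/\eta}$ | $\delta=0$ |
| Accelerated splitting [9, 10] | $Q_g$ | $DQ_g$ | additive coupling |
| This paper | $Q_g$ | $DQ_c$ | |

The optimality statements below hold for $\kappa\ge3$, in high dimension, on the *balanced* graphs defined in Section 2.2.

(1) With exact gradients, the optimal number of gradient steps is of order $Q_g$, for arbitrary nonlinear coupling (Theorem 4.1). Methods that only combine values of the joint gradient field, such as CDSA with momentum, need order $\sqrt\kappa/\eta$ (Proposition 5.1).

(2) The same algorithm uses the optimal number of rounds, of order $DQ_c$ (Theorem 4.1). Only a fraction of order $\sqrt{\min\{\delta,1\}}$ of the feedback term $1/\eta$ has to be paid in communication.

(3) With noise, and an initial error well above the noise level, the optimal transient time is $DQ_g$ up to a logarithm, for every $\delta$ (Theorems 4.2 and 4.3). It can therefore be polynomially longer than the noiseless time scale $Q_g+DQ_c$. Without feedback the two scales agree.

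Section 2 gives the algorithm and assumptions, Section 3 the auxiliary results, and Section 4 the theorems. Section 5 contains examples.

**Notation.** Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between lines. A map $F$ is *$\ell$-cocoercive* if
$$\|Fw-Fw'\|^2\le\ell\langle Fw-Fw',w-w'\rangle\quad\text{for all }w,w'.$$
Such a map is monotone and $\ell$-Lipschitz. By Cauchy–Schwarz, the constants add when maps are added. The gradient of a convex $\ell$-smooth function is $\ell$-cocoercive.

## 2. Algorithm and Assumptions

### 2.1. Algorithm Set Up

Put $\gamma=1-\eta/2$ and $\tilde a=a/\gamma\in[a,2a]$. For $u=(x,\tilde a\theta)$ and $w=(x',\tilde a\theta')$, define
$$G_i(u,w)=\Big(\frac{1}{\mu_x}\nabla_xf_i(x,\theta'),\ \frac{\tilde a}{\mu_\theta}\nabla_\theta h_i(\theta,x')\Big)-u,\qquad G=\frac1n\sum_iG_i,$$
where $\mu_x,\mu_\theta$ are the strong convexity constants. Let $z_*=(x_*,\tilde a\theta_*)$.

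The two arguments of $G_i$ will be different points. Each problem is differentiated at a running average of its own variable, but receives the unaveraged value of the other variable.

An *averaging* gives every agent the mean of $n$ local vectors. It takes at most $2D$ rounds on a breadth-first spanning tree.

**Algorithm 1 (one epoch).** The input is a common point $z_0$. Set $u_0=z_0$ and $B_0=0$. For $t=0,1,\dots$, while $B_t<4/\eta$, do the following.

- **Choose.** The step is *long* if gradients are exact, $\delta<1$ and $B_t\ge\kappa$. Then $\alpha_t=\min\{B_t/\kappa,1/\delta\}$. Otherwise it is *short*, and $\alpha_t=\frac18\min\{1,(t+1)/\kappa\}$. Set $B_{t+1}=B_t+\alpha_t$, $\tau_t=\alpha_t/B_{t+1}$ and
$$A_{i,t}(w)=w+G_i\big((1-\tau_t)u_t+\tau_tw,\ w\big),\qquad A_t=\frac1n\sum_iA_{i,t}.$$
- **Predict.** In a short step, $w_t=z_t-\alpha_t\hat A_t(z_t)$. In a long step, $w_t$ is the output of Lemma 3.3 for $F_i(w)=A_{i,t}(w)+(w-z_t)/\alpha_t$, with $z=z_t$, $\ell=5$ and $\lambda=1/\alpha_t$.
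- **Update.** Set $z_{t+1}=z_t-\alpha_t\hat A_t(w_t)$ and $u_{t+1}=(1-\tau_t)u_t+\tau_tw_t$.

The output is $u_K$, where $K$ is the number of steps. Here $\hat A_t$ estimates $A_t$ from $m$ fresh samples per agent and one averaging, with $m=1$ for exact gradients. The first epoch starts at the origin, and each later epoch starts at the previous output.

The recursion has the form of accelerated mirror-prox [9], and long steps use a relative error test as in [18]. Our analysis needs no additive splitting.

### 2.2. Assumptions

**Assumption 1 (function properties).** There are constants $\mu_x,\mu_\theta,a,R>0$, $b,\delta\ge0$ and $\kappa\ge1$, with $\eta=1-ab>0$, such that the following hold for all $i,x,\theta$.

(i) $f_i(\cdot,\theta)$ is $\mu_x$-strongly convex and $\kappa\mu_x$-smooth. Likewise, $h_i(\cdot,x)$ is $\mu_\theta$-strongly convex and $\kappa\mu_\theta$-smooth.

(ii) $\nabla_xf(x,\cdot)$ is $a\mu_x$-Lipschitz and $\nabla_\theta h(\theta,\cdot)$ is $b\mu_\theta$-Lipschitz.

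(iii) Each pair $f_i,h_i$ satisfies (ii) with both constants multiplied by $1+\delta$.

(iv) $\|x_*\|^2+a^2\|\theta_*\|^2\le R^2$.

If the Lipschitz bounds are imposed on every agent, as in [1], then $\delta=0$.

**Assumption 2 (oracles).** Given the past, the gradient estimates are unbiased and independent across agents. Their mean-squared errors are at most $\sigma_x^2$ and $\sigma_\theta^2$. We put
$$\sigma^2=\frac{\sigma_x^2}{\mu_x^2}+\frac{a^2\sigma_\theta^2}{\mu_\theta^2}.$$
Unlike [1], we do not let the variance grow with the gradient.

**Assumption 3 (graph).** The graph is static, undirected and connected, with $n\ge2$ agents and diameter $D$.

Its *length* $\Delta\ge2$ is the largest number of ordered layers into which the agents can be divided so that:

- each layer has between $n/(2\Delta)$ and $2n/\Delta$ agents;
- each edge stays within a layer or joins consecutive layers.

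The graph is *balanced* if $\Delta\ge D/2$.

**Algorithms and error.** In a *gradient step*, every agent may call each of its oracles once, at any points. In a *round*, every agent may send arbitrary messages to its neighbours. The agents know the graph and the constants, and may share a random seed. The error of their outputs $x_i$ is $\frac1n\sum_i\mathbb E\|x_i-x_*\|^2$.

Let $\mathcal E_0(N_g,N_c)$ be the minimax error with exact gradients, $N_g$ gradient steps and $N_c$ rounds. Let $\mathcal E(k)$ be the minimax error under Assumption 2 after $k$ *iterations*. As in CDSA, an iteration is one gradient step followed by one round. In both definitions we take the supremum over the dimensions $p,q$.

We use one known convergence result, for Halpern's iteration.

**Lemma 2.1** (Lieder [19]). *Let $F$ be $\ell$-cocoercive with a zero $y^\sharp$, and let*
$$y_{j+1}=\tfrac1{j+2}y_0+\tfrac{j+1}{j+2}\big(y_j-\tfrac2\ell F(y_j)\big).$$
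*Then $\|F(y_N)\|\le\ell\|y_0-y^\sharp\|/(N+1)$.*

## 3. Auxiliary Results

Assumptions 1–3 are in force from now on.

### 3.1. Preliminary Bound

**Lemma 3.1.**

(i) *$G_i(\cdot,w)$ is the gradient of a convex $\kappa$-smooth function. The map $G(u,\cdot)$ is $\gamma$-Lipschitz, and $G_i(u,\cdot)$ is $(1+\delta)$-Lipschitz. One sample of $G_i$ has variance at most $4\sigma^2$.*

(ii) *Problem (1) has a unique solution, $z_*+G(z_*,z_*)=0$, and $\|z_*\|\le2R$.*

(iii) *$A_t$ is $(2+\kappa\tau_t)$-cocoercive. For $\lambda\ge\delta$, the map $A_{i,t}+\lambda I$ is $(2+2\lambda+\kappa\tau_t)$-cocoercive.*

(iv) *In a short step, $B_{t+1}\ge(t+1)\alpha_t/2$ and $\alpha_tA_t$ is $\frac12$-Lipschitz. For $B\ge1$, at most $C(\sqrt{\kappa B}+B)$ short steps have $B_t<B$.*

The proof is in Appendix A.

### 3.2. Supporting Lemmas

The next lemma compares the iterates with the convex problem obtained by freezing the coupling at the solution, a viewpoint taken from [5]. The coupling error and the strong convexity are both measured at the same point $w_t$. The first is then dominated by the second, however large the momentum.

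**Lemma 3.2.** *Let $\xi_t=\hat A_t(w_t)-A_t(w_t)$. For any choice of the points $w_t$,*
$$\eta B_K\|u_K-z_*\|^2\le\|z_0-z_*\|^2+\sum_{t<K}\Big(\|z_{t+1}-w_t\|^2-\|z_t-w_t\|^2-2\alpha_t\langle\xi_t,w_t-z_*\rangle\Big).$$

*Proof.* Let $\Phi$ be the convex function with $\nabla\Phi=G(\cdot,z_*)+z_*$ and $\Phi(z_*)=0$. Its gradient vanishes at $z_*$, so $\Phi\ge0$. We have
$$A_t(w_t)=(w_t-z_*)+\big[G(u_{t+1},w_t)-G(u_{t+1},z_*)\big]+\nabla\Phi(u_{t+1}),$$
and the bracket has norm at most $\gamma\|w_t-z_*\|$. Also,
$$\alpha_t(w_t-z_*)=\alpha_t(u_{t+1}-z_*)+B_t(u_{t+1}-u_t).$$
Convexity of $\Phi$ therefore gives
$$\alpha_t\langle A_t(w_t),w_t-z_*\rangle\ge\tfrac\eta2\alpha_t\|w_t-z_*\|^2+B_{t+1}\Phi(u_{t+1})-B_t\Phi(u_t).$$
Insert this in the identity
$$\|z_{t+1}-z_*\|^2-\|z_t-z_*\|^2=\|z_{t+1}-w_t\|^2-\|z_t-w_t\|^2-2\alpha_t\langle\hat A_t(w_t),w_t-z_*\rangle$$
and sum over $t$. Since $u_K=B_K^{-1}\sum_t\alpha_tw_t$, Jensen's inequality completes the proof. ∎

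Long steps rely on the following fact: the residual of an average of cocoercive maps can be reduced at a rate quadratic in the number of averagings.

**Lemma 3.3.** *Let each $F_i$ be $\ell$-cocoercive, let $F=\frac1n\sum_iF_i$ have a zero $w^\circ$, and let $0<\lambda\le\ell$. From any common point $z$, a deterministic procedure finds a common point $w$ with*
$$\|F(w)\|\le\tfrac\lambda2\|z-w^\circ\|.$$
*It uses at most $C\sqrt{\ell/\lambda}$ averagings and $C\ell/\lambda$ parallel evaluations of the $F_i$.*

The proof, in Appendix B, combines Spingarn's splitting [20], Lemma 2.1 and recursive regularization [21].

### 3.3. Hard Instances

Put $\Gamma=ab=1-\eta$. Call $(\phi_i,T_i)_{i\le n}$ *admissible* if:

- each $\phi_i:\mathbb R^d\to\mathbb R$ is convex and $(\kappa-1)$-smooth;
- each $T_i:\mathbb R^d\to\mathbb R^d$ is $(1+\delta)\Gamma$-Lipschitz;
- the average $T$ of the $T_i$ is $\Gamma$-Lipschitz.

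Each of the following choices then satisfies Assumption 1(i)–(iii):
$$\nabla_xf_i=\mu_x(x-a\theta),\qquad\nabla_\theta h_i=\frac{\mu_\theta}{a}\big[a\theta+\nabla\phi_i(a\theta)-T_i(x)\big];$$
$$\nabla_xf_i=\mu_x\big[x+\nabla\phi_i(x)-T_i(\theta/b)\big],\qquad\nabla_\theta h_i=\mu_\theta(\theta-bx).$$
If $b=0$, then $T_i$ is constant and the second line still makes sense. Let $\phi$ be the average of the $\phi_i$. In both cases
$$x_*+\nabla\phi(x_*)-T(x_*)=0,\qquad a\|\theta_*\|\le\|x_*\|.\tag{2}$$
At least one of the two choices allows noise of variance $\sigma^2/2$ in $T_i$.

*Rescaling by $r$* replaces $\phi_i,T_i$ with $r^2\phi_i(\cdot/r),\,rT_i(\cdot/r)$. It preserves admissibility, and multiplies $x_*$ by $r$ and the variance by $r^2$.

We use three chain constructions. The first is Nesterov's chain [22], split across the network as in [13]. All are hidden by a random frame, as in [23].

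Let $e_1,\dots,e_M$ be orthonormal in $\mathbb R^d$. Write $x^j=\langle x,e_j\rangle$ and $x^0=1$. For $\varepsilon\in(0,1)$ put
$$s(v)=\operatorname{sgn}(v)\min\{(|v|-\varepsilon)_+,1\},\qquad\psi(v)=\int_0^vs,\qquad\chi(x)=\chi_0(\varepsilon\|x\|).$$
Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a set $J\subseteq\{0,\dots,M-1\}$ of *links*, define
$$\Psi_J(x)=\chi(x)\sum_{j\in J}\psi(x^j-x^{j+1}),\qquad U_J(x)=\chi(x)\sum_{j\in J}s(x^j)e_{j+1}.$$

Let $I_0$ and $I_1$ consist of the first and last $\lceil\Delta/4\rceil$ layers. Each has at least $n/8$ agents, and their distance is at least $\Delta/4$. In the *split assignment*, an agent $i\in I_l$ has weight $\omega_i=n/|I_l|\le8$ and holds the set $J_i$ of links of parity $l$. All other agents have $\omega_i=0$ and no links.

Each family below comes with a ratio $\varrho\in(0,1)$.

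**Family I** (split assignment, $\kappa\ge3$). Take $\phi_i=\frac\eta2\|x\|^2+\frac\kappa{120}\omega_i\Psi_{J_i}$ and $T_i(x)=\Gamma x$. Define $\varrho$ by $(1-\varrho)^2/\varrho=240\eta/\kappa$. Then $\ln(1/\varrho)\le16\sqrt{\eta/\kappa}$.

**Family II** (every agent holds all links, $\eta\le\frac12$). Take $\phi_i=0$ and $T_i=\Gamma^2U_{J_i}$. Let $\varrho=\Gamma^2$. Then $\ln(1/\varrho)\le4\eta$.

**Family III** (split assignment, $\eta\le\frac12$, $\delta>0$). With $\beta=\sqrt{\min\{\delta,1\}}/12$, take $\phi_i=0$ and
$$T_i(x)=\Gamma^2\big[x+\beta\omega_i(U_{J_i}(x)-x/2)\big].$$
Let $1/\varrho=1+(1-\Gamma^2)/(\beta\Gamma^2)$. Then $\ln(1/\varrho)\le8\eta/\beta$.

Family II also has a *masked* oracle, following [24]; see [25] for this device on networks. It multiplies the last nonzero summand of $U_{J_i}$ by $\zeta/\pi$, where $\zeta$ is a fresh Bernoulli variable with mean $\pi$. It is unbiased and has variance at most $1/\pi$.

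Every agent carries a *level*, initially $0$.

- In a round, the level becomes the largest level among the agent and its neighbours.
- In a gradient step, an agent of level $j$ moves to $j+1$ if it holds link $j$. With the masked oracle, it also needs $\zeta=1$.

**Lemma 3.4.** *Fix a family, a finite schedule of gradient steps and rounds, and an integer $P\ge0$. One can choose $M,\varepsilon,d$ so that the following hold.*

(i) *The instance is admissible for every frame. The norm $\|x_*\|$ does not depend on the frame, and $\|x_*\|^2\ge\varrho^2/(2(1-\varrho^2))$.*

(ii) *For any algorithm and a uniformly random frame, with probability at least $3/4$, every agent of final level at most $P$ has $\|x_i-x_*\|\ge\frac12\varrho^P\|x_*\|$.*

The proof is in Appendix C.

## 4. Main Results

### 4.1. Linear Convergence

**Theorem 4.1.** *Under Assumptions 1 and 3, Algorithm 1 with exact gradients gives*
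$$\mathcal E_0(N_g,N_c)\le CR^2\exp\Big(-c\min\Big\{\frac{N_g}{Q_g},\frac{N_c}{DQ_c}\Big\}\Big).$$
*If $\kappa\ge3$, then*
$$\mathcal E_0(N_g,N_c)\ge cR^2\exp\Big(-C\min\Big\{\frac{N_g}{Q_g},\frac{N_c}{\Delta Q_c}\Big\}\Big).$$
*On balanced graphs the two bounds differ only in the absolute constants.*

*Proof. Progress in one epoch.* We show that every step satisfies
$$\|z_{t+1}-w_t\|\le\|z_t-w_t\|.\tag{3}$$
In a short step, $z_{t+1}-w_t=\alpha_t(A_t(z_t)-A_t(w_t))$, so Lemma 3.1(iv) applies.

In a long step, $\lambda=1/\alpha_t$ lies in $[\delta,1]$ and $\kappa\tau_t\le1$. By Lemma 3.1(iii), each $F_i$ is $5$-cocoercive. The average $F$ is $\lambda$-strongly monotone, so it has a zero $w^\circ$. Lemma 3.3 gives
$$\|w_t-w^\circ\|\le\alpha_t\|F(w_t)\|\le\tfrac12\|z_t-w^\circ\|.$$
Hence $\|z_t-w_t\|\ge\frac12\|z_t-w^\circ\|\ge\alpha_t\|F(w_t)\|=\|z_{t+1}-w_t\|$.

By (3), Lemma 3.2 and $B_K\ge4/\eta$, an epoch divides the squared distance to $z_*$ by at least $4$.

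*Cost of one epoch.* A short step uses two gradient steps and two averagings. If $\delta\ge1$, all steps are short, and there are at most $CQ_g=CQ_c$ of them.

If $\delta<1$, apply Lemma 3.1(iv) with $B=\min\{\kappa,4/\eta\}$. It shows that there are at most $C\sqrt{\kappa/\eta}$ short steps. A long step uses at most $C\alpha_t$ gradient steps and $C\sqrt{\alpha_t}$ averagings. It satisfies $B_{t+1}\le2B_t$, so $\sum_t\alpha_t\le8/\eta$. Moreover,
$$\sqrt{\alpha_t}\le\alpha_t\big(\sqrt{\kappa/B_t}+\sqrt\delta\big)\le3\sqrt\kappa\big(\sqrt{B_{t+1}}-\sqrt{B_t}\big)+\sqrt\delta\,\alpha_t.$$
Summing shows that an epoch uses at most $CQ_g$ gradient steps and $CQ_c$ averagings. This proves the upper bound.

*Lower bound.* Rescale an instance of Lemma 3.4 so that $\|x_*\|^2=R^2/2$. Assumption 1(iv) then holds by (2). If all final levels are at most $P$, the error averaged over frames is at least $cR^2\varrho^{2P}$. The same bound therefore holds for some frame.

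First grant $N_c$ rounds before and after every gradient step. This fixed schedule can simulate any order of operations, and all levels are at most $N_g$. One of Families I and II has $\ln(1/\varrho)\le C/Q_g$. For $\eta>\frac12$, Family I suffices.

Next grant $N_g$ gradient steps before and after every round, and use the split assignment. Successive levels are created in opposite groups. After level $j\ge1$ first appears, at least $\Delta/4$ rounds must pass before level $j+1$ can appear. All levels are thus at most $1+4N_c/\Delta$. One of Families I and III has $\ln(1/\varrho)\le C/Q_c\le C$.

The larger of the two resulting bounds is the claim. ∎

### 4.2. Rate Estimate

**Theorem 4.2.** *Under Assumptions 1–3, for every $k\ge1$,*
$$c\min\Big\{R^2,\frac{\sigma^2}{n\eta^2k}\Big\}\le\mathcal E(k)\le\frac{C\sigma^2}{n\eta^2k}+CR^2\exp\Big(-\frac{ck}{DQ_g}\Big).\tag{4}$$
*Algorithm 1 attains the upper bound with batch sizes that depend on $k$. The lower bound also holds for centralized algorithms with $nk$ samples. If $\eta\le\frac12$ and $k\ge1/\eta$, then, even for identical agents,*
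$$\mathcal E(k)\ge c\min\Big\{R^2,\ \frac{\sigma^2}{n\eta^2k}\cdot\frac{\Delta}{\eta k}\Big\}.\tag{5}$$

*Proof. Upper bound.* Use only short steps, so that $K\le CQ_g$ and $4/\eta\le B_K\le5/\eta$. Let $\xi'_t=\hat A_t(z_t)-A_t(z_t)$. By Lemma 3.1,
$$\|z_{t+1}-w_t\|^2\le\tfrac12\|z_t-w_t\|^2+2\alpha_t^2\|\xi_t-\xi_t'\|^2,\qquad\mathbb E\|\xi_t-\xi'_t\|^2\le\frac{8\sigma^2}{nm}.$$
We also have $\mathbb E\langle\xi_t,w_t-z_*\rangle=0$ and $\sum_t\alpha_t^2\le\alpha_{K-1}B_K\le2B_K^2/K$. Lemma 3.2 yields
$$\mathbb E\|u_K-z_*\|^2\le\tfrac14\mathbb E\|z_0-z_*\|^2+\frac{160\sigma^2}{n\eta^2mK}.\tag{6}$$
For $m\ge D$, an epoch lasts at most $2K(m+2D)\le6Km$ iterations.

If $k<12KD$, output the origin. Otherwise run $N=\lfloor k/(12KD)\rfloor$ epochs with $m=D$. Then run epochs with $m=2D,4D,\dots,2^LD$, where $L\ge0$ is the largest integer with $12KD(2^{L+1}-2)\le k$. Each phase takes at most $k/2$ iterations, and $2^LKD>k/48$.

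By induction on (6), the final error is at most
$$4^{1-N}R^2+\frac{320\sigma^2}{n\eta^2\,2^LKD}.$$
This is the upper bound in (4).

*Lower bound in (4).* Take $d=1$, $\phi_i=0$ and $T_i(x)=\Gamma x\pm v$, where $v^2=\min\{\eta^2R^2/2,\sigma^2/(4nk)\}$. Add Gaussian noise of variance $\sigma^2/2$. The two solutions are $\pm v/\eta$. The laws of all $nk$ observations have Kullback–Leibler divergence at most $1$, so Le Cam's two-point bound applies.

*Proof of (5).* Use Family II with the masked oracle, and set
$$\pi=\frac{\Delta}{100\,n\eta^2k^2}\le1,\qquad N=\lceil1/\eta\rceil.$$
Fix an agent $i$, and suppose its final level is at least $N$. Then there are agents $i_1,\dots,i_N$ whose masks equal $1$ at times $1\le t_1<\dots<t_N\le k$. With $(i_{N+1},t_{N+1})=(i,k+1)$, they satisfy
$$\operatorname{dist}(i_l,i_{l+1})\le g_l:=t_{l+1}-t_l.$$
A ball of radius $g\ge1$ has at most $6ng/\Delta$ agents, and $\sum_lg_l\le k$. We sum over these sequences and use $\sum_{g\ge1}ge^{-yg}\le y^{-2}$. The probability of the event is at most
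$$\sum_{g_1+\dots+g_N\le k}\ \prod_{l=1}^N\frac{6n\pi g_l}\Delta\le e^N\Big(\frac{6n\pi}\Delta\sum_{g\ge1}ge^{-gN/k}\Big)^N\le\Big(\frac{6en\pi k^2}{\Delta N^2}\Big)^N\le\frac14.$$

Apply Lemma 3.4 with $P=N-1\le1/\eta$, so that $\varrho^P\ge e^{-4}$. Each agent then has $\|x_i-x_*\|\ge c\|x_*\|$ with probability at least $\frac12$.

Before rescaling, $\|x_*\|^2\ge c/\eta$ and the variance is at most $1/\pi$. Rescale by the largest $r$ for which $r^2/\pi\le\sigma^2/2$ and $r^2\|x_*\|^2\le R^2/2$. The new solution has squared norm at least $c\min\{R^2,\pi\sigma^2/\eta\}$, which proves (5). ∎

**Remark.** Taking $b=0$ in (4) shows that the leading term must contain the learning noise $a^2\sigma_\theta^2/\mu_\theta^2$. The leading constant stated in [1, Theorem 4.1] omits it. The term is lost where a gradient step on $f(\cdot,\bar\theta(k))$ is treated as a contraction towards $x_*$, which need not minimize that function.

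### 4.3. Transient Time

For a tolerance $\Lambda$, let $K_T$ be the least integer $k_0\ge1$ such that
$$\mathcal E(k)\le\frac{\Lambda\sigma^2}{n\eta^2k}\quad\text{for all }k\ge k_0.$$
Put $K_*=DQ_g$ and $S=n\eta^2K_*R^2/\sigma^2$. Thus $S$ is the ratio of the initial error bound to the statistical error at time $K_*$.

**Theorem 4.3.** *Let Assumptions 1–3 hold with $\kappa\ge3$ and $\sigma>0$, and let the graph be balanced. For every $\Lambda$ above an absolute constant, there is $\epsilon\in(0,\frac12)$, depending only on $\Lambda$, such that $S\ge\epsilon^{-2}$ implies*
$$\epsilon K_*\le K_T\le CK_*\ln S.$$
*The upper bound holds on every connected graph and for every $\kappa\ge1$.*

*Proof.* Let $y=k/K_*$. The ratio of the second term on the right of (4) to the first is $Sye^{-cy}$. This is at most $1$ for $y\ge C\ln S$, which gives the upper bound.

The lower bound is trivial if $\epsilon K_*\le1$. Otherwise take $k=\lfloor\epsilon K_*\rfloor\ge\epsilon K_*/2$. Then $n\eta^2kR^2/\sigma^2\ge1/(2\epsilon)$.

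Suppose that $k<1/\eta$ or $1/\eta\le2\sqrt{\kappa/\eta}$. Then $k\le Q_g$ or $k\le6\Delta Q_c$, respectively. Theorem 4.1 gives $\mathcal E(k)\ge\mathcal E_0(k,k)\ge cR^2$.

In the remaining case, $k\ge1/\eta$, $\eta<\frac12$ and $K_*\le3\Delta/\eta$. So (5) applies, with $\Delta/(\eta k)\ge1/(3\epsilon)$.

In all cases $\mathcal E(k)\ge(c/\epsilon)\,\sigma^2/(n\eta^2k)$. Choosing $\epsilon<c/\Lambda$ forces $K_T\ge k+1>\epsilon K_*$. ∎

## 5. Examples

### 5.1. Network Topologies

The four topologies considered in [1] are balanced. As layers, take single vertices for the path, spheres about a vertex for the cycle, rows for the square mesh, and two halves for the complete graph. In each case $D$ has the order of $(1-\rho_w)^{-1/2}$, where $1-\rho_w$ is the spectral gap tabulated in [1]. Under the hypotheses of Theorem 4.3, their optimal transient time is therefore
$$\frac1{\sqrt{1-\rho_w}}\Big(\sqrt{\frac\kappa\eta}+\frac1\eta\Big)$$
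up to a logarithm.

For example, take a path with $\kappa=3$, $\delta=0$ and $\eta=n^{-2}$. Without noise, the error bound halves every $O(n^2)$ iterations. With noise, no algorithm settles at the centralized rate before order $n^3$ iterations.

### 5.2. Momentum on the Joint Field

Call a method a *joint-field method* if it starts at the origin and each new point lies in the span of the values of $(\nabla_xf,\nabla_\theta h)$ at earlier points. For identical agents and exact gradients, this includes CDSA with a common step size. It also includes the heavy-ball, Nesterov, extragradient and Anderson variants of that scheme.

The next proof uses the potential-theoretic approach to games of [26].

**Proposition 5.1.** *Let $\kappa\ge3$, $\eta\le\frac12$, $\mu_x=\mu_\theta=1$ and $a=b=\sqrt{1-\eta}$. For each $k$ there is a quadratic instance with $x_*\ne0$ on which the $k$-th point of every joint-field method satisfies*
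$$\|x(k)-x_*\|^2\ge e^{-6k\eta/\sqrt\kappa}\|x_*\|^2.$$

*Proof.* Let $E=\{\zeta\in\mathbb C:|\zeta-1|\le a\}\cup[1,\kappa]$. The map
$$\zeta\mapsto\frac12\Big(\frac{\zeta-1}a+\frac a{\zeta-1}\Big)$$
sends the complement of $E$ conformally onto the complement of an interval $[-1,L]$, with $L+1\ge\kappa/2$. It sends $0$ to $-1-y$, where $y=(1-a)^2/(2a)\le\eta^2$. The Green function $g$ of the complement of $E$, with pole at infinity, therefore satisfies
$$g(0)=\operatorname{arccosh}\Big(1+\frac{2y}{L+1}\Big)\le\frac{3\eta}{\sqrt\kappa}.$$

Let $\nu$ be harmonic measure on $E$ seen from $0$. For a polynomial $P$ of degree at most $k$, the function $\ln|P|-kg$ is subharmonic off $E$ and bounded above at infinity. If $P(0)=1$, Jensen's inequality gives
$$\int|P|^2d\nu\ge e^{-2kg(0)}.$$
By Carathéodory's theorem, we may replace $\nu$ with a finitely supported probability measure on $E$ having the same moments up to order $2k$.

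Regard $L^2(\nu;\mathbb C)$ as a real Euclidean space. Multiplication by $\zeta$ has the form $H-aO$, where $H$ is symmetric with spectrum in $[1,\kappa]$ and $\|O\|\le1$. Let $x_*$ be a nonzero constant function, put $v=(H-aO)x_*$, and set
$$\nabla_xf=Hx-aO\theta-v,\qquad\nabla_\theta h=H\theta-aOx-v.$$
All points of a joint-field method have $x=\theta$. Hence $x_*-x(k)=P(H-aO)x_*$ for some $P$ of degree at most $k$ with $P(0)=1$. The claim follows. ∎

When $\eta=1/\kappa$, these methods need order $\kappa^{3/2}$ gradient steps to halve the error. Algorithm 1 needs order $\kappa$.

### 5.3. Performative Prediction

Let $f(x,\theta)$ be the expected loss of $x$ under the data distribution induced by deploying $\theta$, and let $h(\theta,x)=\frac12\|\theta-x\|^2$. Then $b=1$, and (1) defines the performatively stable point [4]. Under Assumption 1 with exact gradients, Theorem 4.1 halves the error bound in
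$$O\Big(\sqrt{\frac\kappa{1-a}}+\frac1{1-a}\Big)$$
gradient steps throughout the contractive range $a<1$.

## 6. Conclusions

For strongly convex learning and optimization with small-gain feedback, we determined the gradient and communication complexity up to constants. We also determined the transient time up to a logarithm when the initial error is well above the noise level. The matching lower bounds hold for $\kappa\ge3$, in high dimension, on balanced graphs.

The algorithm uses a spanning tree and knows the problem constants. It remains open whether gossip alone achieves the same bounds without extra logarithms. The exact logarithmic factor in the transient time and the complexity on unbalanced graphs are also open.

## Appendix A. Proof of Lemma 3.1

(i) The map $G_i(\cdot,w)$ is the gradient in $u=(x,\tilde a\theta)$ of
$$\frac{f_i(x,\theta')}{\mu_x}+\frac{\tilde a^2h_i(\theta,x')}{\mu_\theta}-\frac{\|u\|^2}2,$$
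which is convex and $(\kappa-1)$-smooth.

The first block of $G(u,\cdot)$ depends only on the second block of $w$, with Lipschitz constant $a/\tilde a=\gamma$. The second block depends only on the first, with constant $\tilde ab=(1-\eta)/\gamma\le\gamma$. For $G_i$, both constants are multiplied by $1+\delta$. The variance bound follows from $\tilde a\le2a$.

(ii) By strong convexity, the two minimizer maps in (1) are $a$-Lipschitz and $b$-Lipschitz. Their composition is a contraction, so (1) has a unique solution. The equation for $z_*$ is the first-order condition. The norm bound follows from $\tilde a\le2a$.

(iii) Let $v=w-w'$. The corresponding averaged points satisfy $u-u'=\tau_tv$. The increment of $A_{i,t}+\lambda I$ is $X+Y$, where
$$X=G_i(u,w)-G_i(u',w),\qquad Y=(1+\lambda)v+G_i(u',w)-G_i(u',w').$$
By (i), $\|X\|^2\le\kappa\tau_t\langle X,v\rangle$. Also $\|Y-(1+\lambda)v\|\le(1+\lambda)\|v\|$, which is equivalent to $\|Y\|^2\le2(1+\lambda)\langle Y,v\rangle$. Cauchy–Schwarz now gives
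$$\|X+Y\|^2\le(2+2\lambda+\kappa\tau_t)\langle X+Y,v\rangle.$$
The same argument with $G$ and $\lambda=0$ applies to $A_t$.

(iv) Short steps precede long ones, and $\alpha_j\ge\frac{j+1}{t+1}\alpha_t$ for $j\le t$. Hence $B_{t+1}\ge(t+1)\alpha_t/2$ and $\tau_t\le2/(t+1)$. It follows that $\alpha_t(2+\kappa\tau_t)\le\frac12$. Finally, $B_t\ge\min\{t,t^2/\kappa\}/16$ after $t$ short steps, which gives the count. ∎

## Appendix B. Proof of Lemma 3.3

Give tuples $v=(v_1,\dots,v_n)$ the inner product $\frac1n\sum_i\langle v_i,v_i'\rangle$. Identify vectors with constant tuples. Write $\bar v$ for the mean, $v^\perp=v-\bar v$, and $\mathbf F(w)=(F_i(w_i))_i$.

**Step 1: a solver for strongly monotone maps.** In this step, suppose that each $F_i$ is $L$-cocoercive and $\mu$-strongly monotone. Let $w_*$ be the zero of $F$, and put
$$\beta=(L\mu)^{-1/2},\qquad\nu=\sqrt{\mu/L}\le1,\qquad g_*=\mathbf F(w_*),\qquad v_*=w_*+\beta g_*.$$
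We show that the distance from any tuple $v_0$ to $v_*$ can be divided by $12$ using $C/\nu$ averagings and $C/\nu^2$ evaluations.

Given the tuple $v_j$, the map $w\mapsto w+\beta\mathbf F(w)-v_j$ acts separately on each agent. It is $(2/\nu)$-cocoercive and $1$-strongly monotone. Let $w_j^\sharp$ be its zero. Run $\lceil10/\nu\rceil$ steps of Lemma 2.1 from $w_{j-1}$, where $w_{-1}=\bar v_0$, and call the result $w_j$. Set
$$g_j=\mathbf F(w_j),\qquad d_j=v_j-w_j-\beta g_j,\qquad r_j=w_j^\perp+\beta\bar g_j,\qquad v_{j+1}=v_j-r_j.$$
This needs one averaging, of $w_j-\beta g_j$.

Lemma 2.1 gives $\|d_j\|\le\frac15\|w_{j-1}-w_j^\sharp\|$. Strong monotonicity gives $\|w_0^\sharp-w_*\|\le\|v_0-v_*\|$ and $\|w_j-w_{j+1}^\sharp\|\le\|r_j-d_j\|$. Therefore
$$\|d_0\|\le\tfrac25\|v_0-v_*\|,\qquad\|d_{j+1}\|\le\tfrac15(\|r_j\|+\|d_j\|).\tag{7}$$

We have $v_j-d_j-r_j=\bar w_j+\beta g_j^\perp$ and $\bar g_*=0$. Orthogonality then gives
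$$\begin{aligned}\langle r_j,v_j-d_j-r_j-v_*\rangle&=\beta\langle g_j-g_*,w_j-w_*\rangle\\&\ge\tfrac\nu2\big(\|w_j-w_*\|^2+\beta^2\|g_j-g_*\|^2\big)\\&\ge\tfrac\nu4\|v_j-d_j-v_*\|^2.\end{aligned}$$
The first inequality is the average of strong monotonicity and cocoercivity. Consequently,
$$\begin{aligned}\|v_{j+1}-v_*\|^2&\le\|v_j-v_*\|^2-\|r_j\|^2+2\|r_j\|\|d_j\|-\tfrac\nu2\|v_j-d_j-v_*\|^2\\&\le(1-\tfrac\nu4)\|v_j-v_*\|^2-\tfrac12\|r_j\|^2+\tfrac52\|d_j\|^2.\end{aligned}$$
By (7), the quantity $\|v_j-v_*\|^2+5\|d_j\|^2$ starts at no more than $2\|v_0-v_*\|^2$ and contracts by the factor $1-\nu/4$ in each step. This proves the claim of Step 1.

**Step 2: regularized problems.** Return to the hypotheses of the lemma. For $0<\mu\le\ell$ and an anchor $o$, Step 1 applies to the maps $F_i+\mu(\cdot-o)$ with $L=2\ell$.

Represent the tuple $v=w+\beta y$, with $w$ common and $\bar y=0$, by the pair $(w,y)$. Its squared norm is
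$$\|(w,y)\|_\mu^2=\|w\|^2+\frac{\|y\|^2}{2\ell\mu}.$$
If $w$ is the zero of $F+\mu(\cdot-o)$, the target pair is $Z(w)=(w,\mathbf F(w)^\perp)$.

For common points $w,w'$, cocoercivity gives $\|\mathbf F(w)-\mathbf F(w')\|^2\le\ell\langle F(w)-F(w'),w-w'\rangle$. Hence
$$\|Z(w)-Z(w')\|_\mu\le\|w-w'\|+\|F(w)-F(w')\|/\mu.\tag{8}$$

Let $J$ be the least integer with $2^{-J}\ell\le\lambda/12$. Run stages $j=-J,\dots,J$, with $\mu_j=2^{|j|-J}\ell$. Each stage applies Step 1 to the pair left by the previous stage, and the first starts from $Z(z)$. From here on, $w_j$ is the exact zero in stage $j$, and $\hat w_j$ is the first component of that stage's output. The anchors are
$$o_j=z\quad(j\le0),\qquad o_j=\tfrac12(o_{j-1}+\hat w_{j-1})\quad(j\ge1).$$
Let $E_j$ be the final error of stage $j$ in the norm $\|\cdot\|_{\mu_j}$, and put $r=\|z-w^\circ\|$.

**Step 3: decreasing regularization.** For $j\le0$, monotonicity gives $\langle z-w_j,w_j-w^\circ\rangle\ge0$. Thus $\|w_j-z\|\le r$ and $\|F(w_j)\|\le\mu_jr$.

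By (8), the first stage starts with error at most $2r$. If $E_{j-1}\le r$, then stage $j$ starts with error at most $\sqrt2r+2r+3r<12r$. Hence $E_0\le r$.

**Step 4: increasing regularization.** For $j\ge1$, the averaged map of stage $j$ is that of stage $j-1$ plus $\mu_{j-1}(\cdot-\hat w_{j-1})$. Its value at $w_{j-1}$ therefore has norm at most $\mu_jE_{j-1}/2$. Since it is $\mu_j$-strongly monotone,
$$\|w_j-w_{j-1}\|\le\tfrac12E_{j-1},\qquad\|F(w_j)-F(w_{j-1})\|\le\mu_jE_{j-1}.$$
By (8), stage $j$ starts with error at most $3E_{j-1}$, so $E_j\le4^{-j}r$. Finally,
$$\|F(\hat w_J)\|\le\mu_0r+\sum_{j=1}^J\mu_jE_{j-1}+\ell E_J\le6\mu_0r\le\tfrac\lambda2r.$$

Stage $j$ uses at most $C\sqrt{\ell/\mu_j}$ averagings and $C\ell/\mu_j$ evaluations. Both sums over $j$ are geometric, which gives the stated costs. ∎

## Appendix C. Proof of Lemma 3.4

**Admissibility.** Fix $M$ and let $\varepsilon\to0$. All $o(1)$ terms below are uniform in $d$ and in the frame.

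We have $\|\nabla\chi\|=O(\varepsilon)$ and $\|\nabla^2\chi\|=O(\varepsilon^2)$. Also $|s|\le1$, $0\le s'\le1$ almost everywhere, and $0\le\psi(v)\le|v|$. Every term containing a derivative of $\chi$ in $\nabla^2\Psi_J$, or in the Jacobian of $U_J$, is therefore $o(1)$. This gives three facts.

1. The Hessian of $\Psi_J$ lies between $-o(1)$ and $4+o(1)$ almost everywhere.
2. $U_J$ is $(1+o(1))$-Lipschitz.
3. If the links in $J$ have one parity, then $\langle U_J(x)-U_J(x'),x-x'\rangle\le(\frac12+o(1))\|x-x'\|^2$, because the pairs $\{j,j+1\}$ are disjoint.

In Family I, the Hessian of $\phi_i$ lies between $\eta-o(1)$ and $1+4\kappa/15+o(1)$. For $\kappa\ge3$ and small $\varepsilon$, this range is inside $[0,\kappa-1]$.

Let $U$ denote $U_J$ with all links. In Families II and III, the average $T$ equals $\Gamma^2U$ and $\Gamma^2[(1-\beta)I+\beta U]$, respectively. Both are $\Gamma$-Lipschitz for small $\varepsilon$.

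In Family III, facts 2 and 3 show that $I+\beta\omega_i(U_{J_i}-I/2)$ has squared Lipschitz constant at most
$$1+(\tfrac32\beta\omega_i)^2+o(1)\le1+\delta+o(1).$$
So $T_i$ is $(1+\delta)\Gamma$-Lipschitz for small $\varepsilon$.

**The solution.** Let $x^\circ=\sum_{j\le M}\varrho^je_j$. For small $\varepsilon$ we have $\chi=1$ near $x^\circ$, and $|s(v)-v|\le\varepsilon$ for $|v|\le1$. As $\varepsilon\to0$, coordinate $j<M$ of (2) becomes, in the three families,
$$2\eta x^j+\tfrac\kappa{120}(2x^j-x^{j-1}-x^{j+1})=0,\qquad x^j=\Gamma^2x^{j-1},\qquad x^j=\Gamma^2\big[(1-\beta)x^j+\beta x^{j-1}\big].$$
By the definition of $\varrho$, the sequence $x^j=\varrho^j$ solves the corresponding equation. The residual of (2) at $x^\circ$ is thus $O(\varrho^M)+o(1)$, with an implied constant independent of $M$.

The map in (2) is $\eta$-strongly monotone. So $\|x_*-x^\circ\|$ can be made arbitrarily small by taking $M$ large and then $\varepsilon$ small. Rotating the frame rotates $x_*$. This proves (i).

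**Information.** Consider a modified run in which the oracle of an agent of level $j$ ignores all links above $j$. Its answer involves $e_{j+1}$ only if the agent's level rises. In the masked case with $\zeta=0$, link $j$ either vanishes or is the last nonzero summand and is deleted.

Levels depend only on the schedule and the masks. By induction, everything that an agent of level $j$ computes in the modified run is a function of $e_1,\dots,e_j$, the masks and the seed. Given these, each $e_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension at least $d-M$.

The number of queries and outputs does not depend on $d$. For large $d$, Chebyshev's inequality and a union bound therefore give an event of probability at least $3/4$ with the following property. Every evaluation point or output $y$ of an agent of level $j$ satisfies
$$|y^l|\le\varepsilon^2\|y\|/4\quad\text{for all }l>j.$$

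On this event the ignored links contribute nothing. If $\|y\|\ge2/\varepsilon$, then $\chi$ and $\nabla\chi$ vanish at $y$. Otherwise $|y^l|\le\varepsilon/2$ for $l>j$, and $s$ and $\psi$ vanish on $[-\varepsilon,\varepsilon]$. The modified run thus coincides with the true run.

On the same event, an output $y$ of level at most $P$ either has $\|y\|\ge2/\varepsilon$ or satisfies
$$\|y-x^\circ\|\ge\Big(\sum_{P<j\le M}\varrho^{2j}\Big)^{1/2}-\varepsilon\sqrt M.$$
Choose $M$ large, then $\varepsilon$ small, then $d$ large. In both cases $\|y-x_*\|\ge\frac12\varrho^P\|x_*\|$, which proves (ii). ∎
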